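# A SHORT CONVERGENCE PROOF FOR A HYBRID ALGORITHM FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We give a short proof that Suparatulatorn's inertial hybrid algorithm converges strongly for a solvable pseudomonotone equilibrium problem in a real Hilbert space, under the original convexity, semicontinuity, Lipschitz-like and parameter conditions, provided that the step sizes do not tend to zero. This proviso is missing from the original statement but is needed in its proof, and we show that the statement fails for every step size sequence that violates it.*

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfies $f(x,x)=0$ for $x\in C$. The equilibrium problem asks for a point of the set
$$EP(f,C)=\{x\in C: f(x,y)\ge 0\ \text{ for all } y\in C\}. \tag{1}$$
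Convex minimization, variational inequalities and Nash games all lead to problems of this form [2].

In 2008, Tran, Muu and Nguyen [12] adapted Korpelevich's extragradient method [7] to pseudomonotone bifunctions. Hieu [4] later studied a version whose second subproblem is posed on a half-space, following Censor, Gibali and Reich [3]. Strong convergence of such schemes can be enforced by the hybrid method of Nakajo and Takahashi [9], or by its shrinking form, due to Takahashi, Takeuchi and Kubota [11].

Recently, Suparatulatorn [10, Theorem 3.1] combined the half-space scheme with inertia and shrinking projections. The convergence proof there derives one estimate to keep the solutions inside the shrinking sets, and a second to identify weak cluster points. It then invokes the closedness and convexity of $EP(f,C)$ and a criterion that upgrades weak convergence to strong convergence.

In this note we derive that theorem from a single inequality: *the affine function defining the $n$th cut is a minorant of $2\lambda_n f(y_n,\cdot)$ on $C$*, where $\lambda_n$ is the step size and $y_n$ solves the first subproblem. At a solution, this inequality shows that no solution is cut off, which makes the iterates a Cauchy sequence. At an arbitrary point of $C$, it shows that their limit is a solution. The second estimate, the weak cluster points, the weak-to-strong criterion and the structure of $EP(f,C)$ are no longer needed.

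The simplification lies in this arrangement, and its ingredients have earlier sources. The inequality is the extragradient estimate of [12, 4] with its bifunction term retained. Inner product forms of it occur in [5, (4.18)] and within the proof of [10, Lemma 3.3]. Proving that shrinking projections converge before identifying their limit is the approach of Kimura and Takahashi [6], who use a theorem of Tsukada [13]. In Hilbert space the familiar Cauchy argument, included below, replaces that theorem.

The statement in [10] requires one correction. It allows $\lambda_n\to0$, although the proof of [10, Lemma 3.3] divides a vanishing error by the step size. We assume only that $\lambda_n\not\to0$. Example 3.1 shows that the statement is false for each sequence $\lambda_n\to 0$, so our proof covers exactly the step size sequences for which the theorem is true.

## 2. Preliminaries

For a nonempty closed convex set $K\subset\mathcal H$, let $P_Kx$ be the point of $K$ nearest to $x$. The normal cone to $K$ at $x\in K$ and the subdifferential of a convex function $g:\mathcal H\to\mathbb R$ are
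$$N_K(x)=\{w:\langle w,z-x\rangle\le0\ \ \forall z\in K\},\qquad \partial g(x)=\{w:\langle w,z-x\rangle\le g(z)-g(x)\ \ \forall z\in\mathcal H\}.$$
We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

The algorithm presupposes the following textbook facts [1]. If $g:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, then $g$ is continuous. For each $\rho\in\mathcal H$, the function $g+\frac12\|\rho-\cdot\|^2$ then has a unique minimizer $u$ on $K$, and $\rho-u\in\partial g(u)+N_K(u)$.

The convergence proof itself uses only the identity
$$2\langle a-b,c-b\rangle=\|a-b\|^2+\|c-b\|^2-\|a-c\|^2 \tag{2}$$
and the standard proximal inequality, which we recall with its proof.

**Lemma 2.1.** *If $g:\mathcal H\to\mathbb R$ is convex and $u$ minimizes $g+\frac12\|\rho-\cdot\|^2$ on $K$, then*
$$\langle\rho-u,z-u\rangle\le g(z)-g(u)\qquad\text{for all } z\in K.$$

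*Proof.* For $t\in(0,1)$, comparing $u$ with $u+t(z-u)$ and using convexity gives
$$0\le t\,[g(z)-g(u)]-t\langle\rho-u,z-u\rangle+\tfrac{t^2}{2}\|z-u\|^2.$$
Divide by $t$ and let $t\to0$. $\square$

## 3. Main result

The hypotheses on $f$ are those of [10]. We leave out the constraint qualification included there in (C1), since (C3) implies it.

**(C1)** $EP(f,C)\ne\emptyset$, and $f$ is pseudomonotone on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(C2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathcal H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**(C3)** For each $x\in\mathcal H$, the function $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $\mathcal H$.

**(C4)** If $z_n\in C$ converges weakly to $z^*$, then $\limsup_n f(z_n,y)\le f(z^*,y)$ for all $y\in C$.

**Algorithm 3.1** ([10]).

**Initialization:** Fix a bounded real sequence $\{\delta_n\}$, numbers $\eta_n\ge0$, and step sizes
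$$0<\lambda_n\le\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}.$$
Take any $x_0,x_1\in\mathcal H$ and put $C_1=\mathcal H$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Put $\rho_n=x_n+\delta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\big\{\lambda_nf(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\big\}.$$

**Step 2.** Choose $w_n\in\partial_2f(\rho_n,y_n)$ with $\rho_n-\lambda_nw_n-y_n\in N_C(y_n)$, so that
$$\mathcal H_n=\{z\in\mathcal H:\langle\rho_n-\lambda_nw_n-y_n,z-y_n\rangle\le0\}$$
contains $C$. Put
$$u_n=\arg\min_{y\in\mathcal H_n}\big\{\lambda_nf(y_n,y)+\tfrac12\|\rho_n-y\|^2\big\}.$$

**Step 3.** Put $C_{n+1}=\{z\in C_n:h_n(z)\le\eta_n\}$ and $x_{n+1}=P_{C_{n+1}}x_1$, where
$$h_n(z)=\|u_n-z\|^2-\|\rho_n-z\|^2+(1-2c_1\lambda_n)\|\rho_n-y_n\|^2+(1-2c_2\lambda_n)\|y_n-u_n\|^2.$$

In [10] the iteration is halted if $\rho_n=y_n$. This point is then a solution, since $-w_n\in N_C(y_n)$ gives $f(y_n,z)\ge\langle w_n,z-y_n\rangle\ge0$ for $z\in C$. We let the iteration continue in all cases, which in particular covers every infinite run of the algorithm in [10].

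**Lemma 3.1.** *Under (C2) and (C3),*
$$h_n(z)\le2\lambda_nf(y_n,z)\qquad\text{for all } z\in C. \tag{3}$$

*Proof.* We have
$$
\begin{aligned}
\langle\rho_n-u_n,z-u_n\rangle&\le\lambda_n\big[f(y_n,z)-f(y_n,u_n)\big],\\
\langle\rho_n-y_n,u_n-y_n\rangle&\le\lambda_n\langle w_n,u_n-y_n\rangle\le\lambda_n\big[f(\rho_n,u_n)-f(\rho_n,y_n)\big],\\
-c_1\lambda_n\|\rho_n-y_n\|^2-c_2\lambda_n\|y_n-u_n\|^2&\le\lambda_n\big[f(\rho_n,y_n)+f(y_n,u_n)-f(\rho_n,u_n)\big].
\end{aligned}
$$
The first line is Lemma 2.1 with $K=\mathcal H_n\supset C$. The second holds because $u_n\in\mathcal H_n$ and $w_n\in\partial_2f(\rho_n,y_n)$. The third is (C2). The rightmost members add up to $\lambda_nf(y_n,z)$, and by (2) the leftmost members add up to $\frac12h_n(z)$. $\square$

**Theorem 3.1.** *Assume (C1)–(C4), $\eta_n\to0$ and $\lambda_n\not\to0$. Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to $P_{EP(f,C)}x_1$, the unique solution nearest to $x_1$.*

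*Proof.* **Claim 1.** *The iterates are well defined and converge strongly to some $p\in\bigcap_nC_n$.*

Each $h_n$ is continuous and affine, because the terms $\|z\|^2$ cancel. For $\xi\in EP(f,C)$, (3) and (C1) give $h_n(\xi)\le2\lambda_nf(y_n,\xi)\le0\le\eta_n$. By induction, $C_n$ is a closed convex set containing $EP(f,C)$, and $x_n=P_{C_n}x_1$ exists for all $n\ge1$. Lemma 2.1 with $g=0$, together with (2), yields
$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2\qquad\text{for all } z\in C_n. \tag{4}$$
Taking $z\in EP(f,C)$ shows that $\|x_n-x_1\|^2$ is bounded. Taking $z=x_m$ with $m\ge n$ shows first that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $p$ lies in every $C_n$, as these sets are closed and nested.

**Claim 2.** *The point $p$ is the unique solution nearest to $x_1$.*

Since $\{\delta_n\}$ is bounded, $\rho_n\to p$. From $h_n(p)\le\eta_n$ we get
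$$\|u_n-p\|^2+(1-2c_1\lambda)\|\rho_n-y_n\|^2\le\|\rho_n-p\|^2+\eta_n\to0.$$
Thus $\rho_n$, $u_n$ and $y_n$ all tend to $p$. Consequently $p\in C$, and $h_n(z)\to0$ for every $z$. Choose a subsequence with $\inf_k\lambda_{n_k}>0$. For $z\in C$, (C4) and (3) give
$$f(p,z)\ \ge\ \limsup_{k\to\infty}f(y_{n_k},z)\ \ge\ \lim_{k\to\infty}\frac{h_{n_k}(z)}{2\lambda_{n_k}}=0, \tag{5}$$
so $p\in EP(f,C)$. Finally, letting $n\to\infty$ in (4) shows that $\|p-x_1\|<\|z-x_1\|$ for every other $z\in EP(f,C)$. $\square$

This completes the convergence proof. The two remaining items concern its hypotheses. The first shows that the condition $\lambda_n\not\to0$ cannot be weakened.

**Example 3.1.** Let $\mathcal H=\mathbb R$, $C=[0,\infty)$ and $f(x,y)=y-x$. Conditions (C1)–(C4) hold with any $c_1,c_2>0$, and $EP(f,C)=\{0\}$. Given any step sizes as in Algorithm 3.1 with $\lambda_n\to0$, take $\eta_n=2\lambda_n^2\to0$ and $x_0=x_1=b>\lambda$.

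If $x_{n-1}=x_n=b$, then $\rho_n=b$, $w_n=1$, $\mathcal H_n=\mathbb R$ and $y_n=u_n=b-\lambda_n\ne\rho_n$. Hence
$$h_n(b)=(2-2c_1\lambda_n)\lambda_n^2\le\eta_n,$$
so $b\in C_{n+1}$ and $x_{n+1}=b$. The halting test is never met, and the iterates stay at $b$, which is not a solution.

**Remark 3.1.** A few more lines show that Theorem 3.1 remains true without (C4), which was used only for the first inequality in (5). Put $q_n=2p-y_n$, so that $p$ is the midpoint of $y_n$ and $q_n$. Convexity, $f(y_n,y_n)=0$ and (C2) give
$$2f(y_n,p)\le f(y_n,q_n)\le f(y_n,p)+f(p,q_n)+(c_1+c_2)\|y_n-p\|^2.$$
Since $f(p,\cdot)$ is continuous, $f(p,q_n)\to f(p,p)=0$, and so $\limsup_nf(y_n,p)\le0$. The second inequality in (5), followed by (C2) for the triple $(y_n,p,z)$, now gives
$$0\le\limsup_{n\to\infty}f(y_n,z)\le f(p,z)+c_2\|p-z\|^2\qquad\text{for all } z\in C.$$
The quadratic term is removed as in Mastroeni's auxiliary problem principle [8]. Replacing $z$ by $p+t(z-p)$ with $t\in(0,1)$ and using convexity, we obtain $0\le f(p,z)+c_2t\|p-z\|^2$. Letting $t\to0$ gives $p\in EP(f,C)$.

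## 4. Conclusions

Under (C1)–(C4), with $\eta_n\to0$ and $\lambda_n\not\to0$, the strong convergence of the algorithm in [10] follows from the minorant inequality (3) and the projection inequality (4). The condition $\lambda_n\not\to0$ is necessary for the theorem in this generality, whereas (C4) can be omitted.
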